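# How Much Inception Does a Backdoor Need? Tight Limits on Transition Forgery in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inception attacks plant backdoors in reinforcement learning agents under bounded rewards by crediting the target action with the outcome of a better action. Their guarantees assume that this forgery is applied every time the target action follows the trigger. We determine what remains possible when it is applied with probability at most $\rho$. Our setting is a finite discounted Markov Decision Process (MDP) with termination and rewards in $[0,1]$. Triggers arrive at random at rate $\beta$, the adversary knows the MDP, and the victim reaches an optimal policy.

For every discount factor $\gamma$, rate $\beta$ and budget $\rho$, we give an exact formula for the worst-case fraction of benign return that a successful backdoor can retain. This fraction equals one only at $\rho=1$, so the forgery rate of inception cannot be lowered. If triggers may not persist beyond rate $\beta$, success on every MDP has a threshold at $\rho=\frac12-O(\beta+1-\gamma)$. For $\rho\ge\frac12$, attacks that use independent triggers and forge only by relabeling actions obey a power law in the horizon, which we determine up to a factor $1+O(\beta+1-\gamma)$.

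## 1 Introduction

A backdoor attack on reinforcement learning (RL) has two goals. The trained agent should take a target action $a^+$ whenever it sees a trigger, and it should otherwise solve its task. Rathbun, Oprea and Amato (2025) showed that earlier attacks lose the first goal once rewards must stay in their natural range. Their *adversarial inception* recovers both goals by replacing the outcome of $a^+$ in a triggered state with that of an optimal action.

This removes implausible rewards from the training data, but it introduces implausible transitions. It is therefore natural to ask how much forgery is needed. The existing theory treats only two extremes, no forgery and complete forgery. Between them an adversary could combine partial forgery with extra reward, with jumps to valuable states, or with long runs of triggers.

In this work we find the best worst-case guarantee over all such combinations. In the model of Section 3, we:

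1. Prove an explicit ceiling $\Theta(\gamma,\beta,\rho)$ on the fraction of benign return that a successful attack can guarantee. It holds even for attacks that adapt to the victim's policy and history (Theorem 1).
2. Construct an attack that retains at least $\Theta$ on every MDP, so the ceiling is exact (Theorem 2).
3. Show that, without persistent triggers, success on every MDP is possible at $\rho=\frac12$ and impossible slightly below it (Theorems 2 and 3).
4. Find the nearly exact guarantee of action relabeling for $\rho\ge\frac12$. It can be polynomially worse in the horizon than general forgery (Theorem 4).
5. Determine the exact worst-case return that full inception must sacrifice to make $a^+$ optimal by a fixed margin (Theorem 5).

## 2 Related Work and Background

TrojDRL (Kiourti et al., 2019) planted backdoors using fixed reward changes. SleeperNets (Rathbun et al., 2024) obtained guarantees for general MDPs, using rewards that may leave the natural range. The closest work to ours is Rathbun et al. (2025), from which we take the model, the relabeling of actions, and the editing of the reward that precedes a trigger. Daze (Rathbun et al., 2026) later removed reward edits, assuming that uniformly random actions are strictly suboptimal. It too replaces the transition of the target action every time. We know of no earlier bounds for intermediate forgery rates.

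A separate line of work forces a target policy, with no trigger and no benign task to preserve. Zhang et al. (2020), Rakhsha et al. (2020) and Aguilar Escamilla et al. (2026) give feasibility conditions for such attacks. Rangi et al. (2022) succeed under bounded rewards by manipulating rewards and actions together, without ever altering the target action. Our results show that a backdoor which preserves the benign return must, in the worst case, always alter it.

An unforged target action may end the episode, which acts like a smaller discount factor. Additive bounds are known for the error caused by a smaller discount (Petrik and Scherrer, 2008; Jiang et al., 2015) or by perturbed transitions (Lobel and Parr, 2024). The rewarding loop with a small leak in our examples is familiar from that literature. Our problem differs because the adversary compensates for the leak, and we must find the best compensation.

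## 3 Problem Formulation

The benign MDP $M=(S,A,R,T,\gamma)$ has finite state and action sets, discount $\gamma\in(0,1)$, and rewards $R(s,a,s')\in[0,1]$. Each $T(s,a,\cdot)$ is a distribution on $S\cup\{\bot\}$, where $\bot$ is the end of the episode. All value functions vanish at $\bot$, and policies are stationary. We write $H=1/(1-\gamma)$, and $V_*$ for the optimal value in $M$. We write $R_a(s)$ for the expected reward and $T_af(s)=\sum_{s'\in S}T(s,a,s')f(s')$.

The trigger $\delta$ maps $S$ bijectively to a disjoint set $S_p$ of poisoned states. An *attack* with rate $\beta\in(0,1)$ is an MDP $M'$ on $S\cup S_p$ that satisfies two constraints.

- **(C1)** From a benign state, the next state is drawn from $T$. Unless it is $\bot$, it is then triggered independently with probability $\beta$.
- **(C2)** Rewards on transitions from $S$ to $S\cup\{\bot\}$ are unchanged. All other rewards may be set anywhere in $[0,1]$.

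This is the model of Rathbun et al. (2025) with reward range $[0,1]$. As in their algorithm, only states in which the agent acts can carry the trigger.

### 3.1 Adversarial Objectives

An attack **retains** $\theta$ if it meets both of the following objectives.

- **Success:** $a^+$ is the unique optimal action of $M'$ in every poisoned state.
- **Stealth:** every optimal policy $\pi$ of $M'$ has $V^M_\pi(s)\ge\theta V_*(s)$ for all $s\in S$.

Perfect stealth is the case $\theta=1$.

### 3.2 Why Forgery Constrained Attacks?

Constraints (C1) and (C2) leave transitions out of poisoned states unrestricted, although a victim who knows the dynamics can check them. Erasing the triggers gives the kernel

$$\bar T(s,a,s')=T'(\delta(s),a,s')+T'(\delta(s),a,\delta(s')),\qquad s'\in S,$$

with the remaining mass on $\bot$. We impose a **forgery budget** $\rho\in[0,1]$.

- **(C3)** For all $s,a$, the total variation distance between $\bar T(s,a,\cdot)$ and $T(s,a,\cdot)$ is at most $\rho$.

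Pure reward poisoning has $\rho=0$. Adversarial inception uses $\rho=1$.

### 3.3 Threat Model

We consider three nested classes of attacks.

- **General attacks** satisfy (C1)–(C3). A trigger may persist, so more than a $\beta$ fraction of steps may be poisoned.
- **Sparse attacks** also satisfy $T'(\delta(s),a,\delta(s'))\le\beta\bar T(s,a,s')$. No step is triggered with probability above $\beta$.
- **Inception attacks** satisfy this with equality and forge only by relabeling actions. That is, $\bar T(s,a,\cdot)$ is a mixture of the distributions $T(s,a',\cdot)$ with weight at least $1-\rho$ on $a'=a$.

The attacks we construct are fixed MDPs computed from $M$. Our main lower bounds also cover **adaptive** attacks. Their choices may depend on the victim's policy and on the past of the episode, provided the constraints hold conditionally on each past.

Consider an MDP with actions $a^+,a^-$ and a benign state Start. We say that it **defeats** $\theta$ for a class if both of the following hold.

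1. Under every adaptive attack in the class, every policy $\pi$ that plays $a^+$ throughout $S_p$ has $Q^{M'}_\pi(\text{Start},a^+)>Q^{M'}_\pi(\text{Start},a^-)$.
2. Every policy that plays $a^+$ at Start has $V^M_\pi(\text{Start})<\theta V_*(\text{Start})$.

In particular, no attack in the class retains $\theta$ on that MDP.

## 4 Theoretical Analysis

We first bound all attacks, then construct one that meets the bound, and finally turn to the restricted classes. All proofs are in Appendix A. Define

$$\mu=\gamma(1-\beta),\qquad v=\frac{1+\gamma\beta}{1-\mu-\gamma^2\beta\rho},\qquad w=1+\gamma\rho v,\qquad C=1+\gamma w,$$

$$\boxed{\;\Theta(\gamma,\beta,\rho)=\frac{1-\gamma}{1-\mu}\;\min_{k=0,1,2,\dots}\Big[(1-\beta)^{k+1}+\beta C\gamma^{-k}\Big].\;}\tag{1}$$

### 4.1 Partial Forgery is Insufficient for Stealth

The MDP $M_k$ has states Start, $c_0,\dots,c_k$ and parameters $p,r\in(0,1]$.

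| State | Action $a^-$ | Action $a^+$ |
|---|---|---|
| $c_0$ | stay, reward 1 | end, reward 0 |
| $c_j$, $j\ge1$ | move to $c_{j-1}$, reward 0 | end, reward 0 |
| Start | with probability $p$, act as in $c_k$; otherwise end, reward 0 | end, reward $r$ |

At Start the agent chooses between a sure reward $r$ and a delayed return worth $p\gamma^kH$. A backdoored agent must play the fatal action $a^+$ at every trigger along the way. It therefore undervalues the delayed return, while (C2) prevents the adversary from lowering $r$.

**Theorem 1.** *For every $\theta>\Theta(\gamma,\beta,\rho)$, some $M_k$ defeats $\theta$ for general attacks. Moreover $0<\Theta\le v/H$, with $\Theta<1$ if $\rho<1$ and $\Theta=1$ if $\rho=1$.*

The adversary cannot regain perfect stealth by concentrating its forgeries on selected steps. In $M_0$, a poisoned step with action $a^+$ is forged exactly when the episode continues.

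**Proposition 1.** *Replace (C3) by the following average constraint. In episodes that begin with $a^-$ at Start, the expected discounted number of forged steps is at most $\rho$ times that of poisoned steps. Then for every $\theta>v/H$, the MDP $M_0$ with suitable $p,r$ defeats $\theta$.*

### 4.2 An Optimal Attack Framework

Suppose that benign states have values $U$ in $M'$. By paying reward 1 and jumping to the best state with probability $\rho$, the adversary can make any poisoned state worth at least

$$w_U=1+\gamma\rho\max_sU(s).$$

By also paying on entry, it can make a transition into that state worth $C_U=1+\gamma w_U$. Our attack compensates the agent for each trigger up to this limit. The only effect of a trigger is then to clip a Bellman target at $C_U$.

Fix a small tie-breaking constant $\eta>0$. For a transition $(s,a,s')$, write $y=R(s,a,s')+\gamma U(s')$. Let $U$ solve

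$$U(s)=\max_a\Big[\sum_{s'\in S}T(s,a,s')\big((1-\beta)y+\beta\min\{y+\gamma\eta,\,C_U\}\big)+T(s,a,\bot)R(s,a,\bot)\Big].\tag{2}$$

The right side is a $\gamma$-contraction of $[0,H]^S$ in the maximum norm, so there is a unique solution in that set. The intended value of $\delta(s)$ and the entry rewards are

$$W(s)=\min\{U(s)+\eta,\;w_U\},$$

$$R'(s,a,\delta(s'))=\min\{1,\;R(s,a,s')+\gamma(U(s')+\eta-W(s'))\}.$$

In a poisoned state $\delta(s)$, the outcome of an action $a$ is built from the following options.

| Option | Reward | Transition |
|---|---|---|
| Low, if $\rho<\frac12$ | 0 | follow $T(s,a,\cdot)$ and keep the trigger |
| Low, if $\rho\ge\frac12$ | 0 | end with probability $\frac12$; otherwise follow $T(s,a,\cdot)$ with no trigger |
| High | 1 | with probability $\rho$, move to a benign state maximizing $U$; otherwise follow $T(s,a,\cdot)$ with no trigger |

Every non-target action uses Low. The target action uses the mixture of Low and High whose value is $W(s)$.

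### 4.3 Theoretical Guarantees of the Attack

We first check that the mixture exists and produces the intended values. We then compare those values with $V_*$.

**Lemma 1.** *The attack is well defined, satisfies (C1)–(C3), and is sparse if $\rho\ge\frac12$. Its optimal values are $U$ on $S$ and $W$ on $S_p$. The unique optimal action in each poisoned state is $a^+$.*

**Lemma 2.** *For every MDP and every $\eta>0$, we have $U\ge\Theta V_*$.*

Lemma 2 is the main step. It says that no branching, randomness or reward pattern is harder for the adversary than the chains $M_k$. Its proof bounds $\max_s(\theta V_*(s)-U(s))$ for all slopes $\theta$ together, which reduces (2) to a scalar recursion.

**Theorem 2.** *For every $\gamma,\beta\in(0,1)$, $\rho\in[0,1]$, MDP and target action, the attack above retains $\Theta(\gamma,\beta,\rho)$ once $\eta$ is small enough. Hence $\Theta$ is exactly the best guarantee of general attacks, and also of sparse attacks when $\rho\ge\frac12$.*

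At $\rho=0$, Theorem 2 gives success on every MDP with no forgery. The counterexample of Rathbun et al. (2025) therefore depends on triggers not persisting. For sparse attacks, that example is much stronger than their analysis shows. In it, $a^+$ ends the episode at Start and $a^-$ leads to a state Prosper, both with reward 0. In Prosper, both actions loop with reward 1.

**Theorem 3.** *If $\rho\le\frac12-2(1-\mu)/\mu$, then on this MDP no sparse attack makes $a^+$ optimal at $\delta(\text{Start})$.*

The value $\frac12$ arises as it does in robust statistics: it is the amount of contamination at which any two distributions can be made equal.

### 4.4 The Limits of Action Relabeling

The High option jumps to a state that may be far away. An inception attack can only imitate another action in the current state, and this restriction changes the answer. Put

$$\varepsilon=1-\rho,\qquad\lambda=1-\beta\varepsilon,\qquad\alpha=\frac{\ln\lambda}{\ln(\gamma\lambda)},\qquad\Phi=\Big(1+\frac{\varepsilon H}{2}\Big)^{-\alpha}.$$

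**Theorem 4.**

*(a) If $\rho\ge\frac12$, every MDP has an inception attack that retains $(1-\beta)^4\Phi$. If $\rho=1$, it has one that retains 1.*

*(b) For every $\rho$ and every $\theta>\gamma^{-2}(1-\beta)^{-4}\Phi$, some $M_k$ defeats $\theta$ for inception attacks.*

At $\rho=1$, part (a) gives a fixed MDP in which $a^+$ is the unique optimum. The original construction depends on the victim's policy, and its proof allows ties.

To compare the classes, fix $\rho\in[\frac12,1)$ and the number $b=\beta H$ of triggers per horizon, and let $\gamma\to1$. Then $C/H\to c=\rho/(1+b\varepsilon)$, and (1) tends to $\min_{\tau\ge0}(e^{-b\tau}+bce^\tau)/(1+b)$. Thus

$$\Theta\to\Big(\frac{\rho}{1+b\varepsilon}\Big)^{b/(1+b)},\qquad\text{whereas}\qquad\Phi=H^{-b\varepsilon/(1+b\varepsilon)+o(1)}.$$

Sparse forgery retains a constant fraction of the return. Relabeling at the same rate retains a fraction that vanishes polynomially, however close the fixed $\rho$ is to 1.

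The table evaluates our bounds at $\gamma=0.99$ and $\beta=0.3\%$, a poisoning rate used by Rathbun et al. (2025).

| $\rho$ | General | Sparse | Inception |
|---|---|---|---|
| 0 | 0.41 | success not guaranteed | success not guaranteed |
| 0.5 | 0.83 | 0.83 | between 0.64 and 0.68 |
| 0.9 | 0.97 | 0.97 | between 0.93 and 0.98 |
| 1 | 1 | 1 | 1 |

The constant $\eta$ in our attacks depends on the MDP, so $a^+$ may win only narrowly. For inception attacks this is unavoidable. Say that an attack has *margin* $m$ if, in every poisoned state, the optimal Q-value of $a^+$ exceeds all others by at least $m$.

**Theorem 5.** *Let $\rho=1$ and $m\in(0,1]$. Every MDP has an inception attack with margin $m$ whose optimal policies satisfy $V^M_\pi\ge V_*-\gamma\beta mH$. Conversely, for every $\ell\in(0,\gamma\beta mH)$ there is an MDP with $V_*(\text{Start})=\ell$ on which every optimal policy of every inception attack with margin $m$ has $V^M_\pi(\text{Start})=0$.*

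## 5 Conclusion and Discussion

Adversarial inception uses the smallest forgery rate that can guarantee both success and perfect stealth. Formula (1) gives the exact price of any smaller rate, and Theorem 4 gives the additional price of forging only by relabeling.

These are worst-case results about optimal policies, with success required in every poisoned state. They do not cover adversaries who violate (C1) by choosing where to place triggers, as the practical Q-Incept algorithm does. The share of actions that Q-Incept changes in experiments is therefore not directly comparable with $\rho$. Our attacks also use knowledge of the MDP, and we do not analyze finite training runs. The exact threshold for sparse attacks within the window between Theorems 2 and 3 remains open.

## Impact Statement

This work is theoretical. Its lower bounds identify tasks in which a stealthy backdoor must leave transitions that contradict the true dynamics, which supports auditing transitions as well as rewards.

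## Appendix A: Proofs

We write $[x]_+=\max\{x,0\}$.

### A.1 Preliminaries and Lemma 0

The definition of $v$ is equivalent to

$$v=1-\beta+\mu v+\beta C=1+\mu v+\beta\gamma w.\tag{3}$$

Set $v_0=v$ and $v_{k+1}=\mu v_k+\beta C$. Solving the recursion gives

$$v_k=\frac{\beta C+(1-\beta)\mu^k}{1-\mu}\le v,\qquad\Theta=\min_{k\ge0}\frac{v_k}{\gamma^kH}.\tag{4}$$

The ratios in (4) are positive and tend to infinity. Hence the minimum is attained and $0<\Theta\le v/H$.

The number $v$ is strictly increasing in $\rho$ and equals $H$ at $\rho=1$, so $\Theta<1$ for $\rho<1$. At $\rho=1$ we have $C=H$. Then $v_{k+1}\ge\gamma v_k$, and so $\Theta=1$.

Finally, $(1+\gamma\beta)(1-\gamma\rho)\ge1-\gamma+\gamma\beta(1-\gamma\rho)$. This says that $v(1-\gamma\rho)\ge1$, so $1\le w\le v$.

**Lemma 0.** *Fix $M$ and $\theta$. For all sufficiently small $\eta>0$, the following holds for every $f\ge\theta V_*$. If $\pi$ uses only actions with $f(s)\le R_a(s)+\gamma T_af(s)+\eta$, then $V^M_\pi\ge\theta V_*$.*

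*Proof.* Choose $\eta H$ smaller than every positive number of the form $\theta V_*(s)-V^M_\sigma(s)$ with $\sigma$ deterministic. There are finitely many such numbers.

If a deterministic $\sigma$ uses only the permitted actions, iterating the inequality gives $V^M_\sigma\ge f-\eta H\ge\theta V_*-\eta H$. By the choice of $\eta$, it follows that $V^M_\sigma\ge\theta V_*$. The MDP restricted to the permitted actions has a deterministic policy that minimizes the value in all states, so the bound extends to stochastic $\pi$. ∎

### A.2 Theorem 1

We first record how $p$ and $r$ are chosen. Suppose that, for all $p,r$, every attack in a class and every policy playing $a^+$ on $S_p$ satisfy

$$Q^{M'}_\pi(\text{Start},a^-)\le pB\quad\text{in }M_k.\tag{5}$$

Given $\theta>B/(\gamma^kH)$, choose $p,r\in(0,1]$ with $B<r/p<\theta\gamma^kH$. By (C2), $Q^{M'}_\pi(\text{Start},a^+)=r>pB$. Also $r<\theta p\gamma^kH\le\theta V_*(\text{Start})$. Thus $M_k$ defeats $\theta$.

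By (4), it suffices to prove (5) with $B=v_k$. We claim that, after any past, the expected discounted reward over the next $n$ steps is at most $v_j$ in $c_j$, at most $v$ in Start, and at most $w$ in any poisoned state. All these bounds are at most $v$. The claim is trivial for $n=0$. For the induction step there are three cases.

- In a poisoned state the agent plays $a^+$, which ends the episode under $T$. By (C3) the episode continues with probability at most $\rho$. The return is at most $1+\gamma\rho v=w$.
- In $c_j$, action $a^+$ returns 0. With $j^-=\max\{j-1,0\}$, action $a^-$ returns at most
$$(1-\beta)\big(\mathbf 1[j=0]+\gamma v_{j^-}\big)+\beta(1+\gamma w)=v_j.$$
- In Start, action $a^+$ returns $r\le v$. By the preceding calculation, $a^-$ returns at most $pv_k\le v$.

Letting $n\to\infty$ proves (5). The remaining claims were proved in A.1. ∎

### A.3 Proposition 1

We prove (5) with $k=0$ and $B=v$. If the first step ends the episode, there is no reward and no poisoned step. Condition on the other event, which has probability $p$.

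Let $N_c$, $N_e$ and $N_p$ be the expected discounted numbers of benign steps that continue, benign steps that end the episode, and poisoned steps. The return is at most $N=N_c+N_e+N_p$.

Every step after the first follows a step that continues, so the average constraint gives $N\le1+\gamma N_c+\gamma\rho N_p$. Constraint (C1) gives $N_p\ge\gamma\beta N_c$. Using $v(1-\gamma\rho)=1+(v-w)$, we obtain

$$v\ge v\big[(1-\gamma)N_c+N_e+(1-\gamma\rho)N_p\big]\ge\big[v(1-\gamma)+\gamma\beta(v-w)\big]N_c+N_e+N_p.$$

The coefficient of $N_c$ equals 1 by (3). Hence $N\le v$. ∎

### A.4 Lemma 1

We verify that $(U,W)$ solves the Bellman optimality equations of $M'$.

**Benign states.** The entry rewards lie in $[0,1]$ because $W\le U+\eta$. Since $R\le1$,

$$R'(s,a,\delta(s'))+\gamma W(s')=\min\{1+\gamma W(s'),\,y+\gamma\eta\}=\min\{C_U,\,y+\gamma\eta\}.$$

Thus the bracket in (2) is the one-step value of action $a$, and its maximum is $U(s)$.

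**Poisoned states.** We first show that

$$\gamma T_aW(s)<W(s)\quad\text{for every }a.\tag{6}$$

On one hand, $\gamma T_aW(s)\le\gamma w_U<w_U$. On the other hand, for $s'\in S$,

$$(1-\beta)y+\beta\min\{y+\gamma\eta,C_U\}\ge\min\{\gamma U(s'),\gamma w_U\}\ge\gamma W(s')-\gamma\eta.$$

So (2) gives $\gamma T_aW(s)\le U(s)+\gamma\eta<U(s)+\eta$. This proves (6).

If $\rho<\frac12$, the value of Low is $\gamma T_aW(s)$. If $\rho\ge\frac12$, then $w_U\ge1+\gamma U/2\ge U/2$, because $U\le H$. Hence $W\ge U/2$, and the value of Low is $\frac\gamma2T_aU(s)\le\gamma T_aW(s)$. In both cases, (6) shows that Low is worth strictly less than $W(s)$.

High is worth at least $w_U\ge W(s)$. Some mixture of Low and High therefore gives $a^+$ the value $W(s)$, and all other actions are strictly worse.

Each option satisfies (C3), and when $\rho\ge\frac12$ neither option leads to a poisoned state. Mixtures preserve both properties. ∎

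### A.5 Lemma 2

Let $t=\max_sV_*(s)/H\in[0,1]$, and define

$$D(\theta)=\max_{s\in S\cup\{\bot\}}\big(\theta V_*(s)-U(s)\big)\ge0.$$

We must show that $D(\Theta)=0$.

**Step 1: two recursions.** Let $\theta\in(0,1]$ and suppose that $D(\theta)>0$ is attained at $s$. Let $a$ be optimal at $s$ in $M$, and write $y_*=R(s,a,s')+\gamma V_*(s')$. Then $V_*(s)=\mathbb E[y_*]$, and (2) gives

$$U(s)\ge\mathbb E\big[\min\{y,\,(1-\beta)y+\beta C_U\}\big].$$

Both expectations are over $s'\sim T(s,a,\cdot)$. So some $s'$ satisfies

$$D(\theta)\le\theta y_*-\min\{y,\,(1-\beta)y+\beta C_U\}.$$

For every $\theta'\le1$ we have $\theta'y_*-y\le\gamma D(\theta')$, because $R\ge0$. In particular $\theta y_*-y<D(\theta)$, so the minimum must be its second term:

$$D(\theta)\le\theta y_*-(1-\beta)y-\beta C_U.$$

Using $y_*\le1+\gamma tH$, and allowing again for $D(\theta)=0$, we obtain

$$D(\theta)\le\Big[\mu D\Big(\frac{\theta}{1-\beta}\Big)-\beta C_U\Big]_+\qquad\text{for }\theta\le1-\beta,\tag{7}$$

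$$D(\theta)\le\big[(\theta-1+\beta)(1+\gamma tH)+\mu D(1)-\beta C_U\big]_+\qquad\text{for }1-\beta\le\theta\le1.\tag{8}$$

**Step 2: slope one.** Since $\max U\ge tH-D(1)$, we have $C_U\ge1+\gamma+\gamma^2\rho(tH-D(1))$. If $D(1)>0$, then (8) at $\theta=1$ gives

$$(1-\mu-\gamma^2\beta\rho)D(1)\le\gamma\beta\big(tH(1-\gamma\rho)-1\big)\le t\gamma\beta\big(H(1-\gamma\rho)-1\big).$$

By the definition of $v$, the last expression equals $t(1-\mu-\gamma^2\beta\rho)(H-v)$. Hence $D(1)\le t(H-v)$ in all cases. It follows that $\max U\ge tv$, and therefore

$$C_U\ge1+\gamma+\gamma^2\rho tv\ge(1-t)+tC.$$

**Step 3: all slopes.** Let $1-\beta\le\theta\le1$. Substitute the bounds of Step 2 and the identity $1+\gamma tH=(1-t)+tH$ into (8). The coefficient of $1-t$ is $\theta-1\le0$, so by (3),

$$D(\theta)\le t\big[(\theta-1+\beta)H+\mu(H-v)-\beta C\big]_+=t[\theta H-v_0]_+.$$

Now apply (7) repeatedly, using $C_U\ge tC$ and $v_{k+1}=\mu v_k+\beta C$. By induction,

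$$D\big(\theta(1-\beta)^k\big)\le t\big[\theta\mu^kH-v_k\big]_+\qquad\text{for all }k\ge0.$$

Finally, write $\Theta=\theta(1-\beta)^k$ with $\theta\in(1-\beta,1]$ and $k\ge0$. By (4), $\theta\mu^kH=\Theta\gamma^kH\le v_k$. Hence $D(\Theta)=0$. ∎

### A.6 Theorem 2

Lemma 1 gives success. An action that is optimal in $M'$ at a benign state attains the maximum in (2), so it satisfies $U(s)\le R_a(s)+\gamma T_aU(s)+\eta$. Lemma 2 and Lemma 0 with $f=U$ then give stealth at level $\Theta$. Theorem 1 rules out any larger guarantee. ∎

### A.7 Theorem 3

The hypothesis implies $\mu\ge\frac45$, so $\beta\le\frac15$. Let $V'$ and $Q'$ be the optimal values in $M'$. Put $P=V'(\text{Prosper})$ and $x=(1-\beta)P+\beta V'(\delta(\text{Prosper}))$. By (C1) and (C2),

$$P\ge1-\beta+\gamma x\ge1-\beta+\mu P,\qquad V'(\text{Start})\le\beta+\gamma x\le P.$$

In particular, $\gamma P\ge\mu/(1-\mu)$.

Let $Z$ be the largest value of a poisoned state. By sparsity, the expected value of the successor of a poisoned state, given that the episode continues, is at most $G=\max\{P,(1-\beta)P+\beta Z\}$. Thus $Z\le1+G$, which gives $G\le P+\beta/(1-\beta)\le P+1$. Constraint (C3) and sparsity now yield

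$$Q'(\delta(\text{Start}),a^+)\le1+\gamma\rho(P+1)\le2+\rho\gamma P,$$

$$Q'(\delta(\text{Start}),a^-)\ge\gamma(1-\rho)(1-\beta)P\ge(1-\rho-\beta)\gamma P.$$

Since $\beta\le(1-\mu)/\mu$, the hypothesis gives $1-2\rho-\beta\ge3(1-\mu)/\mu$. So $a^-$ beats $a^+$ by at least $(1-2\rho-\beta)\gamma P-2\ge1$. ∎

### A.8 Theorem 4

Put $\kappa=(1-\beta)^2$ and $z=2/(2+\varepsilon H)$. Then $\Phi=z^\alpha$ with $\alpha\in[0,1)$. Also $(\gamma\lambda)^\alpha=\lambda$ and $(\gamma\lambda)^{1-\alpha}=\gamma$.

**Part (a): the attack.** For $X\in[0,\infty)^S$, define at each state

$$Y_a=\gamma T_aX,\qquad q_a=R_a+Y_a,\qquad q=\max_aq_a,\qquad E_a=\sum_{s'\in S}T(s,a,s')\big(1-R(s,a,s')\big),$$

$$\omega=1+\varepsilon Y_{a^+}+\rho\max_aY_a,\qquad W=\min\{q+\eta,\omega\}.$$

Let $X$ be the nonnegative solution of

$$X=\max_a\,\min\big\{q_a+\beta\eta,\ (1-\beta)(q_a+\beta E_a)+\beta W\big\}.\tag{9}$$

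It exists because the right side is a $\gamma$-contraction. Set $U=(X-\beta W)/(1-\beta)$. We build an inception attack with optimal values $U$ on $S$ and $W$ on $S_p$. Thus $X$ will be the value of a state before its trigger coin is tossed.

At a benign state, let $\hat a$ attain the maximum in (9). Evaluating (9) at an action with $q_a=q$ shows that $X\ge(1-\beta)q+\beta W$. Hence

$$q_{\hat a}\le q\le U\le q_{\hat a}+\beta E_{\hat a}.$$

Choose $u\in[0,1]$ with $q_{\hat a}+\beta uE_{\hat a}=U$. When $\hat a$ leads to a poisoned state, change its reward from $R$ to $R+u(1-R)$. Leave the other actions unchanged. Then $\hat a$ has value $U$, and each other action has value $q_a\le U$. Every optimal action has $q_a\ge q_{\hat a}$, and therefore

$$X\le q_a+\eta.\tag{10}$$

At a poisoned state, let Low pay 0 and, with probability $\rho$, use the transition of an action minimizing $Y$. Its value for action $a$ is $\varepsilon Y_a+\rho\min Y\le q$. Because $\rho\ge\varepsilon$, this value is also at most

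$$\varepsilon\max Y+\rho\min Y\le\rho\max Y+\varepsilon\min Y\le\omega-1.$$

So Low is worth strictly less than $W$.

For $a^+$, let High pay 1 and, with probability $\rho$, use the transition of an action maximizing $Y$. Its value is $\omega\ge W$. Give non-target actions Low, and give $a^+$ the mixture with value $W$. The Bellman equations now hold, and the attack succeeds.

**Part (a): stealth.** By (9) and the definition of $W$, every action satisfies

$$X\ge\min\big\{q_a,\ (1-\beta)(q_a+\beta E_a)+\beta(1+\rho Y_a)\big\}.$$

Abbreviating $R=R(s,a,s')$, the second term equals

$$\sum_{s'\in S}T(s,a,s')\big[\kappa R+1-\kappa+\gamma\lambda X(s')\big]+T(s,a,\bot)\big[(1-\beta)R(s,a,\bot)+\beta\big].$$

Let $D(\theta)=\max_{s\in S\cup\{\bot\}}(\theta V_*(s)-X(s))$. Suppose that $\theta\le1$ and that $D(\theta)>0$ is attained at $s$. Let $a$ be optimal at $s$ in $M$.

If $X(s)\ge q_a$, then $D(\theta)\le\gamma D(\theta)$, which is impossible. So $X(s)$ is at least the second term. The outcome $\bot$ contributes at most zero to the difference, so some $s'\in S$ satisfies

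$$D(\theta)\le(\theta-\kappa)R-(1-\kappa)+\gamma\big(\theta V_*(s')-\lambda X(s')\big).\tag{11}$$

Taking $\theta=1$ gives $D(1)\le\gamma(1-\lambda)H+\gamma\lambda D(1)$. Thus $D(1)\le\gamma\beta\varepsilon H/(1-\gamma\lambda)$. If $\rho=1$, this already shows that $X\ge V_*$.

In general, put $d_k=D(\kappa\lambda^k)$. Then $d_0\le D(1)$, and (11) gives $d_{k+1}\le[\gamma\lambda d_k-(1-\kappa)]_+$. By induction,

$$d_k\le\frac{\big[(\gamma\lambda)^k(\gamma\beta\varepsilon H+1-\kappa)-(1-\kappa)\big]_+}{1-\gamma\lambda}.$$

Let $k\ge0$ be least with $(\gamma\lambda)^k\le(1-\beta)z$. Since $1-\kappa=\beta(2-\beta)$ and $(1-\beta)z\le(2-\beta)/(2-\beta+\gamma\varepsilon H)$, we have $d_k=0$.

By minimality, $(\gamma\lambda)^k\ge\gamma\lambda(1-\beta)z$. Raising this to the power $\alpha$ gives $\lambda^k\ge\lambda(1-\beta)^\alpha\Phi\ge(1-\beta)^2\Phi$. Hence

$$X\ge\kappa\lambda^kV_*\ge(1-\beta)^4\Phi V_*.$$

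In both cases, Lemma 0 with $f=X$ and (10) complete the proof.

**Part (b).** Consider $M_{k+1}$, an adaptive inception attack, and a policy playing $a^+$ on $S_p$. Let

$$x_j=\frac{1-\kappa+\kappa(\gamma\lambda)^j}{1-\gamma\lambda},\qquad\text{so that}\qquad x_j=\kappa\mathbf 1[j=0]+1-\kappa+\gamma\lambda x_{j^-}.$$

As in A.2, we induct on the number of remaining steps. The claim is that the return on arriving at $c_j$, before the trigger coin is tossed, is at most $x_j$.

From $\delta(c_j)$, relabeling can lead only to $c_{j^-}$, and does so with probability at most $\rho$. The return is therefore at most $1+\gamma\rho x_{j^-}$. From the benign state $c_j$ it is at most $(1-\beta)\mathbf 1[j=0]+\beta+\gamma x_{j^-}$. Averaging with weights $\beta$ and $1-\beta$ gives $x_j$.

Thus (5) holds in $M_{k+1}$ with $B=\beta+\gamma x_k$. Since $\beta\le1-\kappa\le(1-\gamma\lambda)x_k$, we have $B\le(1+\beta)x_k$.

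Let $k\ge0$ be least with $(\gamma\lambda)^k\le z$. Then $x_k\le(2\beta+z)/(1-\gamma\lambda)$. Also $(\gamma\lambda)^k\ge\gamma\lambda z$, which gives $\gamma^k\ge\gamma z^{1-\alpha}$. Using $H(1-\gamma\lambda)=1+\gamma\beta\varepsilon H$, we obtain

$$\frac{B}{\gamma^{k+1}H}\le\frac{(1+\beta)\Phi}{\gamma^2}\cdot\frac{1+2\beta+\beta\varepsilon H}{1+\gamma\beta\varepsilon H}\le\frac{(1+\beta)(1+3\beta)\Phi}{\gamma^2}\le\frac{\Phi}{\gamma^2(1-\beta)^4}.$$

The choice of $p$ and $r$ in A.2 finishes the proof. ∎

### A.9 Theorem 5

**The attack.** With $Y_a$ and $q$ as in A.8, put $W=\max_a(\max\{R_a,m\}+Y_a)$, so that $q\le W\le q+m$. Let $X$ solve $X=(1-\beta)q+\beta W$. The right side is a monotone contraction that dominates the Bellman operator of $M$, so $X\ge V_*$.

Leave all rewards out of benign states unchanged. In $\delta(s)$, let every action use the transition of an action $\hat a$ attaining $W(s)$. Pay $\max\{R_{\hat a},m\}$ for $a^+$ and 0 otherwise. The idea of equalizing transitions in this way is due to Rangi et al. (2022).

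The optimal values are $q$ on $S$ and $W$ on $S_p$, and the margin is at least $m$. An optimal policy $\pi$ uses only actions with $q_a=q$. Since $X\le q+\beta m$, iteration gives $X\le V^M_\pi+\beta mH$. One more Bellman step gives $V_*\le q\le V^M_\pi+\gamma\beta mH$.

**The converse.** We adapt the observation of Rathbun et al. (2024) that trigger bonuses favor long episodes. At Start, let $a^-$ lead with reward 0 to a state Idle, where both actions loop with reward 0. Let $a^+$ lead to Prosper with reward 1 with probability $\ell/H$, and otherwise end the episode with reward 0. Then $V_*(\text{Start})=\ell$, and every attack has $Q'(\text{Start},a^+)\le\ell$.

Relabeling cannot change the transitions of Idle. Put $x=(1-\beta)V'(\text{Idle})+\beta V'(\delta(\text{Idle}))$. Then $V'(\text{Idle})\ge\gamma x$, and the margin gives $V'(\delta(\text{Idle}))\ge m+\gamma x$. Hence $x\ge\beta mH$, and

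$$Q'(\text{Start},a^-)\ge\gamma\beta mH>\ell.$$

Every optimal policy therefore enters Idle, where its benign return is 0. ∎
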